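# Cut, Choose, Quantify: Expressiveness and Undecidability in Strategic Cake-Cutting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The verifier Slice checks cake-cutting protocols under the assumption that agents answer queries honestly. We study bounded protocols whose agents instead play a pure subgame perfect equilibrium. Valuations are strictly positive and known to all agents, while the referee sees only the order of the cuts. We prove that a single-valued allocation rule that leaves nobody empty-handed can be implemented by such a protocol *if and only if* it is first-order definable from the agents' comparisons between pieces. The theorem extends to set-valued rules of this kind in which the first agent has a worst allocation. If protocols may end with a biased coin toss, the matching logic is real arithmetic over the valuations.

This expressive power rules out automatic verification. Already for two agents, deciding whether all subgame perfect equilibria of a protocol are envy-free is equivalent to deciding truth in second-order arithmetic. The problem stays undecidable for piecewise constant densities. For pure Nash equilibria of coin-free protocols, it is decidable.

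## 1 Introduction

Suppose that a protocol for sharing a cake has been proved envy-free. It asks an agent to mark half of the cake, and she notices that a different mark would earn her more. What is left of the proof? Could another protocol have brought about the intended division anyway, and could a machine check that it does?

These questions come from the work of Bertram, Levinson and Hsu [5]. Their language Slice describes protocols that query the agents' valuations, and it translates each program into a formula that characterizes its outputs. For programs with linear arithmetic, envy-freeness is decidable [4]. The semantics assumes honest answers, and [5] leaves verification with rational agents as future work.

### 1.1 Strategic Agents: Challenges and Open Questions

With honest agents, bounded envy-free protocols exist for any number of agents [3], even with polynomially many queries [2]. Honesty cannot simply be made a dominant strategy, since strategy-proof query protocols must leave some agent with nothing [7]. The usual alternative is to treat the protocol as a game and study its equilibria.

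Brânzei, Caragiannis, Kurokawa and Procaccia [6] introduced *generalized cut and choose* (GCC) protocols for this purpose. Agents make boundedly many cuts and choices, and the referee may compare cuts but cannot measure anything. They showed that equilibria can fail to exist, and that the Selfridge–Conway protocol has equilibria with envy. They also posed the broad problem of characterizing the protocols that have envy-free subgame perfect equilibria.

### 1.2 This Work: Translating in Both Directions

Slice turns programs into formulas. We find that, with strategic agents, formulas can also be turned into protocols. Throughout, valuations are strictly positive, agents know one another's valuations, and strategies are pure.

First, we determine what protocols can achieve. Call an allocation rule *admissible* if it always gives everyone a nonempty piece and, when it allows several allocations, one of them is worst for agent 1. An admissible rule describes the subgame perfect outcomes of some GCC protocol exactly when it is first-order definable from comparisons of the form "agent $a$ prefers piece $q$ to piece $p$". With a final coin toss, formulas may also do arithmetic on values. Consequently, the honesty assumption can be compiled out of any Slice program that has semialgebraic operations and always serves every agent.

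Second, we determine the cost of verification. Envy-freeness of all subgame perfect equilibria is exactly as hard as second-order arithmetic. So the problem of [6] has no effective solution, and no proof system certifies exactly the correct protocols. This happens although GCC protocols have neither loops nor arithmetic.

**Outline.** After preliminaries and a small example (Section 2), the paper makes the following contributions.

- We give an equilibrium semantics for a small language of protocols (Section 3).
- We characterize the implementable admissible rules (Section 4).
- We compile Slice programs, prove that the coin is sometimes necessary, and add worst-case guarantees (Section 5).
- We classify verification for subgame perfect equilibria and decide it for Nash equilibria of coin-free protocols (Section 6).

Sections 7 and 8 cover related work and open questions. The longer proofs are in Appendix A.

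## 2 Strategic Fair Division: Preliminaries and a Toy Example

### 2.1 Mathematical Preliminaries

**Pieces and valuations.** The cake is $[0,1)$, and a *piece* is a finite union of half-open intervals. There are $n\ge2$ agents. Agent $a$ has an additive valuation $V_a$, determined by $F_a(x)=V_a([0,x))$. We assume that $F_a$ is a continuous, strictly increasing bijection of $[0,1]$. Thus

$$p\subsetneq q\quad\Longrightarrow\quad V_a(p)<V_a(q).$$

A *profile* is a tuple $V=(V_1,\dots,V_n)$ of such valuations.

**Allocations.** An *allocation* $A=(A_1,\dots,A_n)$ is a tuple of disjoint pieces. It is *complete* if the pieces cover the cake, and *interior* if none is empty. It is *envy-free* if $V_a(A_a)\ge V_a(A_b)$ for all $a,b$, and *perfect* if all these values equal $1/n$.

**Consensus division.** For $n$ nonatomic probability measures on an interval and any $\lambda\in[0,1]$, some union of at most $n$ subintervals has measure $\lambda$ under all of them [20]. Applying this repeatedly to what remains gives a number $m_0=m_0(n)$ with the following property.

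> **(C)** Every interval can be split into $n$ pieces, each made of at most $m_0$ intervals, whose values are in any prescribed proportions for all agents at once.

### 2.2 Toy Example: Answering a Query Without Asking It

We want to know whether agent 1 prefers $p$ or $q$. Offer him the choice. If he takes $p$, agent 2 gets nothing. If he takes $q$, she gets two crumbs from elsewhere in the cake.

Now let agent 2 move first, with the option of stopping the game and taking one of the crumbs. Apart from ties, she stops exactly when agent 1 would take $p$. Her decision does not depend on what agent 1 receives when she stops, so the designer can set that piece freely.

One of the two outcomes has been replaced, and the result still records agent 1's preference. We will see that six replacements carry the answer over to a prescribed pair of allocations on which the agents disagree. Quantifiers then become moves in a contest between those two allocations.

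## 3 A Language for Strategic Protocols

### 3.1 Language Syntax

$$
\begin{array}{lrcl}
\text{points}&s,t&::=&0\mid 1\mid x\\
\text{pieces}&p,q&::=&[s,t)\mid p\cup q\mid p\setminus q\\
\text{guards}&g&::=&p\subseteq q\mid\neg g\mid g\vee g\\
\text{allocations}&A,B&::=&(p_1,\dots,p_n)\\
\text{protocols}&P,Q&::=&A\mid \mathsf{if}\ g\ \mathsf{then}\ P\ \mathsf{else}\ Q\mid a\ \mathsf{cuts}\ x;\,P\\
&&&\mid a\ \mathsf{picks}\ P\ \mathsf{or}\ Q\mid\mathsf{coin}(t,A,B)
\end{array}
$$

The interval $[s,t)$ is empty when $t\le s$. Overlapping pieces are resolved in favor of the lower-numbered agent, a case that our constructions never reach. In a cut, agent $a$ sets $x$ to any point of $[0,1]$. In a pick, she selects the continuation. The leaf $\mathsf{coin}(t,A,B)$ returns $A$ with probability $t$ and $B$ otherwise. A protocol without coins is *plain*.

Plain protocols are a notation for GCC protocols, similar to that of [10]. Guards, and the decomposition of pieces into intervals, depend only on the order of the cuts. A pick can be expressed by a cut followed by the test $x=0$, and a leaf by forced choices. Conversely, a GCC choice is a sequence of picks, and a restricted cut is a cut whose illegal positions are treated as a default legal one. These translations preserve equilibrium outcomes.

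### 3.2 Equilibrium Semantics

A protocol, a profile and an assignment to the free variables determine a game $G$ of perfect information. An *outcome* $o$ is a distribution over allocations, and we identify a point mass with its allocation. The utility $U_a(o)$ is agent $a$'s expected value for her own piece. We write $E(G)$ for the set of outcomes of pure subgame perfect equilibria (SPE). This set may be empty.

**Lemma 3.1.** *Suppose that $G$ starts with a move of agent $a$, and that action $x$ leads to $G_x$. Then $o\in E(G)$ if and only if $o$ belongs to some $E(G_x)$, and every $E(G_x)$ contains an outcome $o'$ with $U_a(o')\le U_a(o)$.*

*Proof.* Restricting an SPE to the games $G_x$ gives the required outcomes. Conversely, let $a$ move to a subgame in which an SPE with outcome $o$ is played. In every other $G_x$, play an SPE with a suitable outcome $o'$. A deviation into $G_x$, combined with any later deviations, earns $a$ at most $U_a(o')$. The other agents can affect only the subgame that is reached, where they already play best responses. ∎

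**Definition 3.2.** A *rule* $R$ on a class $\mathcal D$ of profiles assigns a nonempty set $R(V)$ of allocations to each $V\in\mathcal D$. A closed protocol $P$ *implements* $R$ if $E(P)=R(V)$ at every $V\in\mathcal D$. The rule is *admissible* if, for every $V\in\mathcal D$, all members of $R(V)$ are interior and $V_1(A_1)$ attains a minimum on $R(V)$.

The condition on the minimum is automatic for single-valued rules. Implementation requires an exact equilibrium in every subgame, including those that are never reached.

## 4 Constraint Generation and Its Converse

### 4.1 The Logics

Formulas are first-order, with variables ranging over $[0,1]$.

- An *ordinal* formula has atoms $V_a(q)>V_a(p)$, where $p,q$ are piece terms.
- A *cardinal* formula has as atoms polynomial inequalities, with rational coefficients, in points $t$ and values $F_a(t)$.

Ordinal formulas can express emptiness of a piece, and hence $p\subseteq q$ and $s<t$. Splitting into cases by the order of the points turns any ordinal formula into a cardinal one.

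**Lemma 4.1.** *(a) For a fixed agent $a$, every rational affine inequality among her values for piece terms is expressible by an ordinal formula. (b) On $[0,1]$, every rational polynomial inequality is first-order definable from $<$, $x+y=z$ and $xy=z$.*

*Proof.* For (b), move terms so that all coefficients are nonnegative. Scale so that the coefficients on each side sum to at most 1. All partial sums and products then lie in $[0,1]$ and can be named by quantified variables. Rational multiples are definable by repeated addition.

For (a), the same argument applies without products. The relation $F_a(x)+F_a(y)=F_a(z)$ says that $y\le z$ and $V_a([0,x))=V_a([y,z))$. ∎

A *code* $z\in[0,1]^{2mn}$ lists $m$ intervals for each agent, and $A(z)$ is the resulting tuple of pieces. A formula $\varphi(z)$ *defines* $R$ if

$$R(V)=\{A(z): V\models\varphi(z)\}\qquad\text{for all }V\in\mathcal D.$$

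Values are continuous in the code. So an interior rule is admissible whenever $R(V)$ has a compact set of codes for each $V$.

### 4.2 From Protocols to Formulas

Fix a closed protocol, and let $m$ exceed its number of cut instructions. Represent an outcome $o$ by a code or, if there are coins, by a probability and two codes. Equality of outcomes is expressible, as is the relation $o'\preceq_a o$, meaning $U_a(o')\le U_a(o)$. For a leaf $\ell$ and for the other constructs, define

$$
\begin{aligned}
C[\ell](o)&\triangleq (o=\ell),\\
C[\mathsf{if}\ g\ \mathsf{then}\ P\ \mathsf{else}\ Q](o)&\triangleq (g\wedge C[P](o))\vee(\neg g\wedge C[Q](o)),\\
C[a\ \mathsf{cuts}\ x;P](o)&\triangleq(\exists x.\,C[P](o))\wedge\forall x\,\exists o'.\,\big(C[P](o')\wedge o'\preceq_a o\big),\\
C[a\ \mathsf{picks}\ P_1\ \mathsf{or}\ P_2](o)&\triangleq\Big(\bigvee_i C[P_i](o)\Big)\wedge\bigwedge_i\exists o'.\,\big(C[P_i](o')\wedge o'\preceq_a o\big).
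\end{aligned}
$$

**Theorem 4.2 (Soundness and completeness).** *At every profile, $C[P](o)$ holds if and only if $o\in E(P)$. The formula is cardinal, and it is ordinal when $P$ is plain.*

*Proof.* Use induction on $P$, with Lemma 3.1 for cuts and picks. ∎

### 4.3 From Formulas to Protocols

Let $K$ be a nonempty proper subset of the agents. A pair $(W,L)$ of interior allocations is a *stake for $K$* if

$$L_c\subsetneq W_c\quad(c\in K),\qquad W_c\subsetneq L_c\quad(c\notin K).$$

The referee can recognize a stake from the order of the cuts.

**Theorem 4.3 (Testing a formula).** *From a cardinal formula $\varphi$, allocation terms $W,L$ and a set $K$, one can compute a protocol $\mathsf{Test}(\varphi;W,L)$ with the following property. For every profile and assignment under which $(W,L)$ is a stake for $K$,*

$$E(\mathsf{Test}(\varphi;W,L))=\begin{cases}\{W\}&\text{if }\varphi\text{ holds},\\ \{L\}&\text{otherwise.}\end{cases}$$

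*The protocol is plain if $\varphi$ is ordinal.*

The formula may concern any agent and any part of the cake, including the pieces at stake. Letting one agent propose an allocation and then testing the proposal leads to the main result.

**Theorem 4.4 (Characterization).** *Let $n\ge2$, and let $R$ be an admissible rule on any class of profiles.*

1. *A plain protocol implements $R$ if and only if an ordinal formula defines $R$.*
2. *A protocol with coins implements $R$ if and only if a cardinal formula defines $R$.*

*The translations are computable. The constructed protocol tosses no coin in equilibrium. If $n\ge3$ and $R$ returns only complete allocations, it can be made to discard no cake on any play.*

Both theorems are proved in Appendix A.

## 5 Fair Division in Equilibrium

### 5.1 Compiling Slice Programs

Call a Slice program *unmixed* if its numeric expressions can be typed as *positions* or as *$a$-values*, subject to these rules.

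- Positions are $0$, $1$, marks and endpoints. They undergo no arithmetic, and only positions are used to locate points of the cake.
- An $a$-value is a rational affine combination of results of $\mathsf{eval}_a$. The target of $\mathsf{mark}_a$ is an $a$-value.
- Comparisons relate expressions of the same type.

Cut-Choose, Surplus and Selfridge–Conway are unmixed.

**Corollary 5.1.** *Let $e$ be a closed Slice program with rational constants and operations that are semialgebraic over $\mathbb Q$. Suppose that $e$ returns an interior allocation at every profile. Then one can compute a protocol whose only SPE outcome, at every profile, is the honest output of $e$. If $e$ is unmixed, the protocol is plain.*

*Proof.* Marks are unique because valuations are strictly positive, so $e$ determines a single-valued rule. By soundness and completeness in [5, Section 4], its output is described by $\exists\bar y.\,c(e,\mathrm{ret})$. Separate the control paths, and name every interval endpoint by a variable. The remaining conditions are semialgebraic in these variables and their images under the $F_a$, so the rule is cardinally definable.

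For unmixed programs, the conditions are order comparisons and affine inequalities that each involve one agent. They are ordinal by Lemma 4.1. Now apply Theorem 4.4. ∎

### 5.2 Rules Beyond the Query Model

The perfect allocations with at most $m_0$ intervals per agent form a nonempty, compact, ordinally definable rule. A plain protocol therefore has exactly these allocations as its SPE outcomes. No bounded Robertson–Webb protocol finds a perfect allocation, even from honest answers [18].

Quantifiers also express optimization. For any $m\ge1$, the complete envy-free allocations with at most $m$ intervals per agent have a nonempty [19] compact set of codes. A plain protocol implements those that are lexicographically best for agents $1,\dots,n$. With coins, one can implement those that maximize the sum, the minimum or the product of the utilities.

### 5.3 The Coin Is Necessary

A two-agent allocation is *equitable* if $V_1(A_1)=V_2(A_2)$. The complete equitable allocations with one cut form an admissible, cardinally definable rule, so they can be implemented with coins.

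**Proposition 5.2.** *Let $F_1(x)=x$ and $F_2(x)=\log_2(1+x)$. No plain two-agent protocol has, at this profile, a nonempty set of SPE outcomes consisting of complete equitable one-cut allocations.*

*Proof.* Agent 2 compares pieces by comparing products of ratios $(1+t)/(1+s)$. So every ordinal formula defines a set that is semialgebraic over $\mathbb Q$, by Tarski's theorem.

In either orientation, the equitable cut is the unique $x\in(0,1)$ with $2^{1-x}=1+x$. If the protocol existed, Theorem 4.2 would make $\{x\}$ definable, so $x$ would be algebraic. A rational $x$ would make the left side irrational and the right side rational. An irrational algebraic $x$ would make the left side transcendental, by the Gelfond–Schneider theorem. Both cases are impossible. ∎

The same argument applies to the Slice program that cuts at $F_1^{-1}F_2F_1^{-1}(1/2)$, which here equals $\log_2(3/2)$. So Corollary 5.1 also needs its coin in general.

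### 5.4 Keeping the Classical Guarantee

A protocol is *proportional* if every agent has a strategy that secures her value $1/n$, whatever the others do. The protocols above need not be proportional, but the guarantee can often be added.

**Theorem 5.3.** *From any closed protocol $P$ one can compute a proportional protocol $P'$ that has an SPE whenever $P$ does. At every profile where all SPE outcomes of $P$ give every agent more than $1/n$, we have $E(P')=E(P)$. The added instructions use no coins and discard no cake.*

**Corollary 5.4.** *For every $n\ge2$, some plain proportional protocol has an SPE at every profile, and all of its SPE outcomes are complete and envy-free.*

See Appendix A for both proofs.

## 6 Verifying Envy-Freeness

Call a protocol *SPE-envy-free on $\mathcal D$* if all its SPE outcomes are envy-free at every profile in $\mathcal D$.

**Theorem 6.1 (Undecidability).** *Fix $n\ge2$, and consider the set of plain protocols that are SPE-envy-free on $\mathcal D$.*

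1. *If $\mathcal D$ consists of all profiles, or of those with continuous positive densities, this set is many-one equivalent to the set of true sentences of second-order arithmetic.*
2. *If $\mathcal D$ consists of the profiles with piecewise constant positive densities, this set is $\Pi^0_1$-complete.*

*Both lower bounds hold for protocols with exactly one SPE outcome at every profile. For $n\ge3$, they also hold for proportional protocols that always have an SPE and never discard cake.*

The proof is in Appendix A. Since the outcome can be made unique, the lower bounds also apply when we ask only that *some* SPE be envy-free at each profile.

In both cases the correct protocols are not recursively enumerable, so no effective proof system is sound and complete for them. Part 2 also excludes any computable bound on the number of density steps in a smallest counterexample. For honest linear programs, such a bound underlies the decision procedure of [4].

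The picture changes when threats need not be credible.

**Theorem 6.2.** *It is decidable whether all pure Nash equilibrium outcomes of a given plain protocol are envy-free at every profile.*

*Proof.* Let $H_a[Q](u)$ say that the other agents can hold $a$ to value at most $u$ in $Q$. At a leaf $A$, this is $V_a(A_a)\le u$. A cut by $a$ adds a universal quantifier, and a cut by another agent adds an existential one. Picks likewise give conjunctions and disjunctions, and conditionals follow their guards. The formula mentions only $V_a$ and the order of points. In the coordinates $F_a(x)$, it belongs to linear real arithmetic.

A play with outcome $A$ arises in a Nash equilibrium exactly when, at each of its moves, every alternative action of the mover $a$ leads to a subgame satisfying $H_a(V_a(A_a))$. Necessity is immediate. For sufficiency, let everyone follow the play and punish the first deviator. Different first deviations lead to disjoint subgames, so the punishments do not conflict.

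Fix one of the finitely many branches, with cuts $x_1,\dots,x_k$. Its guards, the equilibrium condition and envy-freeness are all formulas of linear real arithmetic in the array $(F_a(x_j))_{a,j}$. An array over $[0,1]$ arises from a profile exactly when its rows have the same order pattern, including comparisons with 0 and 1. Indeed, linear interpolation realizes any such array. The question is thus a sentence of linear real arithmetic, which is decidable. ∎

## 7 Related Work

**Strategic cake-cutting.** The closest work is [6], which supplies the game model. It implements connected envy-free division in Nash equilibrium for strictly positive valuations, and it asks about subgame perfection. Nicolò and Yu [16] and LiCalzi and Nicolò [13] implement particular division rules in SPE. Goldberg and Iaru [10] compare protocol languages by the worst-case guarantees they offer. Theorem 4.4 instead identifies all implementable admissible rules, and so also yields impossibility results.

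**Implementation theory.** The idea of checking a claim through a choice that is never reached in equilibrium is due to Moore and Repullo [15]; see also Abreu and Sen [1]. Their general mechanisms have agents announce entire preferences, which the designer then interprets. Here the referee receives boundedly many points, learns only their order, and has no money to pay rewards or fines. Our treatment of connectives and quantifiers is Hintikka's evaluation game [12]. The new step is an exact test for atoms that leaves only two fixed outcomes. This lets tests be nested without losing existence of equilibria.

**Verification with rational agents.** Pauly [17] develops a Hoare logic for subgame perfect mechanisms. Rational verification is known to be undecidable for energy games on graphs [8], whose plays are infinite and have unbounded counters. Theorem 4.2 is modeled on the translation in [5], and the last step of Theorem 6.2 adapts the reduction to linear arithmetic in [4].

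## 8 Conclusion and Future Directions

For admissible rules, implementation by bounded cut-and-choose games coincides with first-order definability. The same construction gives a compiler for honest protocols and the undecidability of strategic verification.

**Weaker assumptions.** Our proofs use complete information, strictly positive valuations and exact best responses. The crumbs can be arbitrarily small, so we claim nothing about approximate equilibria. For rules that are not admissible, we prove only that definability is necessary.

**Two agents without disposal.** Our two-agent protocols discard cake off the equilibrium path. We do not know what can be implemented, or whether verification is decidable, when this is forbidden.

## A Omitted Proofs

### A.1 Technical Lemmas

**Lemma A.1.** *Suppose that agent $c$ makes a pick or finitely many consecutive cuts, and that choice $x$ leads to $G_x$. Suppose that each $E(G_x)$ has a worst element for $c$, of utility $\mu(x)$, and that $\mu$ takes finitely many values. Then the set of SPE outcomes is*

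$$\Big\{o\in\bigcup_xE(G_x):U_c(o)\ge\max_x\mu(x)\Big\}.$$

*Proof.* For one move, this is Lemma 3.1. The displayed set again has a worst element, of utility $\max\mu$. So the hypothesis passes to the preceding cut, and induction applies. ∎

**Lemma A.2 (Replacement).** *Suppose that $\emptyset\ne E(G)\subseteq\{X,Y\}$ and $U_c(X)<U_c(Z)<U_c(Y)$. Then $E(c\ \mathsf{picks}\ G\ \mathsf{or}\ Z)$ is obtained from $E(G)$ by replacing $X$, if present, with $Z$.*

*Proof.* The threshold in Lemma A.1 is $U_c(Z)$ if $X\in E(G)$, and $U_c(Y)$ otherwise. ∎

**Lemma A.3.** *Every cardinal formula can be effectively rewritten using only atoms $V_a(q)>t\cdot V_a(p)$, where $t$ is a point term.*

*Proof.* Taking $t=1$ gives the ordinal atoms. Taking $p=[0,1)$ gives $F_a(x)>t$. Then $F_a(x)=t$ is expressed by $\forall s.\,(F_a(x)>s\Leftrightarrow s<t)$.

The equation $F_1(x)=t\,F_1(y)$ says that $x$ is the largest point at which $F_1(x)>t\,F_1(y)$ fails. The equation $F_1(x)+F_1(y)=F_1(z)$ is ordinal. Composing with the graph of the bijection $F_1$ defines multiplication and addition on $[0,1]$. Lemma 4.1(b) finishes the proof. ∎

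### A.2 Proof of Theorem 4.3

We use induction on $\varphi$, simultaneously for all $W,L,K$. By Lemma A.3, we may take $\varphi$ to be built by $\neg,\vee,\exists$ from atoms $V_a(q)>tV_a(p)$. For ordinal formulas, $t$ is always the constant 1.

**Connectives.** Fix $c\in K$, rename bound variables so that they do not occur in $W$ or $L$, and put

$$
\begin{aligned}
\mathsf{Test}(\neg\varphi;W,L)&=\mathsf{Test}(\varphi;L,W),\\
\mathsf{Test}(\varphi\vee\psi;W,L)&=c\ \mathsf{picks}\ \mathsf{Test}(\varphi;W,L)\ \mathsf{or}\ \mathsf{Test}(\psi;W,L),\\
\mathsf{Test}(\exists x.\varphi;W,L)&=c\ \mathsf{cuts}\ x;\ \mathsf{Test}(\varphi;W,L).
\end{aligned}
$$

The first line is correct because $(L,W)$ is a stake for the complement of $K$. The others follow from Lemma A.1, since $c$ strictly prefers $W$.

**Atoms: the setup.** Choose an agent $b$ such that exactly one of $a,b$ lies in $K$. Among $W$ and $L$, let $\mathit{Hi}$ be the one that $a$ prefers, and let $\mathit{Lo}$ be the other. Agents $a,b$ receive pieces $\alpha^+,\beta^-$ in $\mathit{Hi}$ and $\alpha^-,\beta^+$ in $\mathit{Lo}$, where

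$$\emptyset\ne\alpha^-\subsetneq\alpha^+,\qquad\emptyset\ne\beta^-\subsetneq\beta^+,\qquad\alpha^-\cap\beta^+=\emptyset.$$

Agent $c$ makes sixteen cuts, describing eight intervals. The referee checks that

$$\emptyset\ne S_1\subsetneq S_2\subsetneq S_3\subsetneq\alpha^-,\qquad
\emptyset\ne T_1\subsetneq T_2\subsetneq T_3\subsetneq T_4\subsetneq\beta^-,\qquad
\emptyset\ne J\subseteq q.$$

If the check fails, the result is $L$. Otherwise, put

$$T_0=\emptyset,\qquad q'=q\setminus(S_3\cup T_4\cup J),\qquad
j=\begin{cases}2&a\in K,\\0&a\notin K.\end{cases}$$

Let $\langle u;v\rangle$ give $u$ to $a$ and $v$ to $b$. The rest goes to a fixed third agent if there is one, and is discarded otherwise. Define

$$X=\mathsf{coin}(t,\langle p;\emptyset\rangle,\langle\emptyset;\emptyset\rangle),\qquad Y=\langle q';T_3\rangle,\qquad G_0=a\ \mathsf{picks}\ X\ \mathsf{or}\ Y.$$

When $t$ is the constant 1, use $X=\langle p;\emptyset\rangle$. The set $E(G_0)$ is $\{Y\}$, $\{X,Y\}$ or $\{X\}$ according as $V_a(q')$ is greater than, equal to or less than $tV_a(p)$.

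**Atoms: six replacements.** For $i=1,\dots,6$, let $G_i$ be the game in which the mover in row $i$ picks $G_{i-1}$ or $Z_i$. After a successful check, the protocol runs $G_6$.

The allocations $Z_1,Z_2$ below give $b$ the pieces $T_j$ and $T_{j+2}$, in some order. Write $Z^-$ for the one with $T_j$ and $Z^+$ for the other.

| $i$ | Mover | $Z_i$ | Replaces | Keeps | Mover's pieces: replaced, new, kept |
|---|---|---|---|---|---|
| 1 | $b$ | $\langle q'\cup S_3;T_2\rangle$ | $X$ | $Y$ | $\emptyset\subsetneq T_2\subsetneq T_3$ |
| 2 | $a$ | $\langle q'\cup S_2;T_{2j}\rangle$ | $Y$ | $Z_1$ | $q'\subsetneq q'\cup S_2\subsetneq q'\cup S_3$ |
| 3 | $b$ | $\langle\emptyset;T_{j+1}\rangle$ | $Z^-$ | $Z^+$ | $T_j\subsetneq T_{j+1}\subsetneq T_{j+2}$ |
| 4 | $a$ | $\langle S_1;\beta^+\rangle$ | $Z_3$ | $Z^+$ | $\emptyset\subsetneq S_1\subsetneq (Z^+)_a$ |
| 5 | $b$ | $\mathit{Hi}$ | $Z^+$ | $Z_4$ | $T_{j+2}\subsetneq\beta^-\subsetneq\beta^+$ |
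| 6 | $a$ | $\mathit{Lo}$ | $Z_4$ | $\mathit{Hi}$ | $S_1\subsetneq\alpha^-\subsetneq\alpha^+$ |

All these leaves are allocations, because $q',S_3,T_4$ are pairwise disjoint and $S_1\cap\beta^+=\emptyset$. Row 4 uses $S_2\subseteq(Z^+)_a$.

The last column verifies the hypothesis of Lemma A.2 at each step. Rows 1 and 2 send $X$ to $Z_1$ and $Y$ to $Z_2$. The remaining rows send $Z^-$ to $\mathit{Lo}$ and $Z^+$ to $\mathit{Hi}$.

If $a\in K$, then $Z_2=Z^+$ and $\mathit{Hi}=W$. If $a\notin K$, then $Z_2=Z^-$ and $\mathit{Lo}=W$. In both cases, $E(G_6)$ is the image of $E(G_0)$ under $X\mapsto L$ and $Y\mapsto W$.

**Atoms: conclusion.** Every choice of $c$'s cuts leads to a nonempty subset of $\{W,L\}$, so Lemma A.1 applies.

If $V_a(q)>tV_a(p)$, then $q$ is nonempty. By continuity, $c$ can choose legal intervals so short that $V_a(q')>tV_a(p)$. This choice yields $\{W\}$, and hence so does the whole game.

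If $V_a(q)\le tV_a(p)$, then every legal choice has $V_a(q')<tV_a(p)$, because $J$ has positive value. All choices, legal or not, yield $\{L\}$. ∎

### A.3 Proof of Theorem 4.4

Necessity follows from Theorem 4.2. For sufficiency, let $\varphi(z)$ define $R$.

**Proposals.** In $\mathsf{Propose}(G)$, agent 1 makes cuts describing a code $z$ and intervals $I_1,\dots,I_n$. The proposal is legal if $A=A(z)$ is an interior allocation and the $I_c$ are nonempty and disjoint, with union strictly contained in $A_2$. For the last claim of the theorem, also require $A$ to be complete. An illegal proposal gives agent 2 the whole cake. A legal one leads to $G$. Every code satisfying $\varphi$ extends to a legal proposal.

Obtain $L$ from $A$ by moving $I_c$ to agent $c$ for each $c\ne2$, and moving $I_2$ to agent 1. Then $(A,L)$ is a stake for $\{2\}$. Let $D(u)$ give $u$ to agent 2, nothing to agent 1, and the rest to agent 3 if there is one.

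**Agent 1's worst allocations.** Put

$$\varphi_{\min}(z)=\varphi(z)\wedge\forall z'.\big(\varphi(z')\Rightarrow V_1(A(z)_1)\le V_1(A(z')_1)\big).$$

By admissibility, this defines a nonempty set $R_{\min}(V)$, whose members give agent 1 a common value $v>0$. Let

$$P_{\min}=\mathsf{Propose}\big(2\ \mathsf{picks}\ \mathsf{Test}(\varphi_{\min};A,L)\ \mathsf{or}\ D(A_2\setminus I_2)\big).$$

We have $L_2\subsetneq A_2\setminus I_2\subsetneq A_2$. So a legal proposal yields $\{A\}$ if $\varphi_{\min}(z)$ holds, and $\{D(A_2\setminus I_2)\}$ otherwise. Every proposal is therefore worth either $v$ or 0 to agent 1. Lemma A.1 gives $E(P_{\min})=R_{\min}(V)$.

**All allocations.** Let

$$P_{\mathrm{all}}=\mathsf{Propose}\big(2\ \mathsf{picks}\ \mathsf{Test}(\varphi;A,L)\ \mathsf{or}\ D(A_2)\big).$$

Agent 2 is indifferent between $A$ and $D(A_2)$, and she prefers both to $L$. A legal proposal thus yields $\{A,D(A_2)\}$ if $\varphi(z)$ holds, and $\{D(A_2)\}$ otherwise. The worst utility for agent 1 is 0 after every proposal. By Lemma A.1, $E(P_{\mathrm{all}})$ consists of $R(V)$ together with a nonempty set of allocations that give agent 1 nothing.

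**The protocol.** Take

$$P=1\ \mathsf{picks}\ P_{\min}\ \mathsf{or}\ P_{\mathrm{all}}.$$

Lemma A.1 retains exactly the outcomes worth at least $v$ to agent 1, so $E(P)=R(V)$.

Every coin leaf gives some agent nothing, so none is reached in equilibrium. If $n\ge3$ and legal proposals are complete, every leaf that can be reached allocates the whole cake. ∎

### A.4 Proofs of Theorem 5.3 and Corollary 5.4

**A fallback protocol.** We use a circular variant $Q_i$ of Fink's protocol [9]. Agents arrive one at a time, with $i$ last, and the first takes the whole cake. When the $k$th agent arrives, each earlier agent in turn makes $k$ cuts. Identifying 0 with 1, these cuts determine $k$ arcs, possibly empty. The newcomer selects an arc and takes the part of that holder's piece that lies in it.

A newcomer secures $1/k$ by always taking her favorite part. A holder retains the fraction $(k-1)/k$ of her value by cutting evenly. So $Q_i$ is proportional. It has an SPE, because a finite-horizon game of perfect information with compact action sets and continuous payoffs has one [11].

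We claim that agent $i$ gets exactly $1/n$ in every SPE of $Q_i$. Work backward through the holders in the last round, showing that in every SPE of every subgame she receives $V_i(B)/n$ from a holder with piece $B$.

By induction, her receipts from later holders do not depend on the current stage. So she takes a favorite part, worth at least $V_i(B)/n$. Suppose it were worth more. The holder could shrink its arc so that the part becomes strictly smaller but is still worth more than $V_i(B)/n$ to $i$. He could then split the rest into $n-1$ parts of equal value to $i$. She would take the shrunken part, and he would keep strictly more, a contradiction. Summing over the holders proves the claim.

**Proof of Theorem 5.3.** Put $P_n=P$ and $P_{i-1}=i\ \mathsf{picks}\ Q_i\ \mathsf{or}\ P_i$, and let $P'=P_0$. Agent $a$ secures $1/n$ by picking $Q_a$ when asked, and by playing as above in whichever $Q_i$ is run.

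By Lemma 3.1, a pick between two games with SPEs has an SPE. If every outcome of $P$ gives every agent more than $1/n$, the same lemma gives $E(P_{i-1})=E(P_i)$ for all $i$. ∎

**Proof of Corollary 5.4.** Consider pairs $(A,t)$ in which $t\in[0,1]$, the allocation $A$ is complete with at most $2m_0$ intervals per agent, and

$$V_a(A_a)\ge 1/n+F_a(t)\qquad\text{for all }a.\tag{1}$$

Let $R^+(V)$ consist of the allocations that maximize $t$ among such pairs with $A$ envy-free. The feasible set is compact, and it contains a perfect allocation with $t=0$. So $R^+$ is admissible, and it is ordinally definable by Lemma 4.1.

Suppose that the valuations are not all identical. Choose $x$ such that the numbers $F_a(x)$ are not all equal. Choose $\tau$ strictly between their extremes and different from each of them. Give the agents with $F_a(x)>\tau$ a common weight $s_a>0$, and the others a common weight $s_a<0$, so that $\sum_as_a=0$.

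For small $\varepsilon>0$, use (C) to give agent $b$ the fraction $1/n+\varepsilon s_b(1-\tau)$ of $[0,x)$ and the fraction $1/n-\varepsilon s_b\tau$ of $[x,1)$. Then

$$V_a(A_b)=1/n+\varepsilon s_b\,(F_a(x)-\tau).\tag{2}$$

This allocation is envy-free and gives everyone more than $1/n$. So the maximal $t$ is positive.

Apply Theorems 4.4 and 5.3 to $R^+$. At nonidentical profiles, the SPE outcomes are $R^+(V)$. At identical profiles an SPE exists, and proportionality forces every piece to have value exactly $1/n$. The outcome is again complete and envy-free. ∎

### A.5 Proof of Theorem 6.1

**From sentences to protocols.** Let $\psi$ be an ordinal sentence. Define a single-valued rule as follows.

- If $\psi$ holds, return the perfect allocation with the lexicographically least code having $m_0$ intervals per agent. This code exists by compactness.
- Otherwise, give agent 1 the initial interval that she values at $1/(2n)$. Split the rest, in order, into $n-1$ intervals that she values equally. She envies every other agent.

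The rule is admissible and ordinally definable. Theorem 4.4 gives a plain protocol with a unique SPE outcome, which is envy-free exactly where $\psi$ holds. So it suffices to prove the lower bounds for validity of ordinal sentences on $\mathcal D$. The sentences below mention only agents 1 and 2.

**Part 1: a profile that defines arithmetic.** Let $V_1$ be uniform. Put $h(t)=\frac12t^3\sin(\pi/t)$, with $h(0)=0$. Let $V_2$ have density proportional to $g$, where

$$g(x)=1+x\quad(0\le x\le\tfrac12),\qquad g(1-t)=1+t+h'(t)\quad(0\le t\le\tfrac13),$$

and $g$ is linear on $[\frac12,\frac23]$. On $[0,\frac13]$, the derivative $h'$ is continuous and $|h'|<1$. So $g$ is continuous and positive. Give any other agents uniform valuations, and call the profile $V^*$.

At $V^*$, agent 1 defines all rational affine relations among positions, by Lemma 4.1(a).

For $x,y,z\in[0,1]$, consider the interval of length $x/8$ centered at $(2+y)/8$, and the interval of length $(x+z/10)/8$ centered at $1/4$. Both lie in $[0,\frac12]$. The integrals of $g$ over them are

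$$\frac{10x+xy}{64}\qquad\text{and}\qquad\frac{10x+z}{64}.$$

Agent 2 is indifferent between them exactly when $xy=z$. By Lemma 4.1(b), all rational polynomial inequalities are ordinally definable at $V^*$.

For $0<t\le\frac13$, agent 2 is indifferent between $[0,t)$ and $[1-t,1)$ exactly when $h(t)=0$. So the set $T=\{\frac13,\frac14,\dots\}$ is ordinally definable too.

The map $\rho(x)=\frac1{1-x}-\frac1x$ is an increasing bijection from $(0,1)$ to $\mathbb R$. Fix ordinal formulas $\mathrm{Add}$, $\mathrm{Mul}$ and $\mathrm{Nat}$ that define, at $V^*$, the pullbacks of $+$, $\times$ and $\mathbb N$ along $\rho$. For $\mathrm{Nat}(x)$, say that $\rho(x)\in\{0,1,2\}$ or that $t\rho(x)=1$ for some $t\in T$.

**Part 1: the reduction.** Let $\theta$ be the sentence saying:

- $\mathrm{Add}$ and $\mathrm{Mul}$ make $((0,1),<)$ an ordered field;
- the least element of $\mathrm{Nat}$ is the zero of this field;
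- each element $u$ of $\mathrm{Nat}$ has $u+1$, computed in the field, as its immediate successor in $\mathrm{Nat}$.

Then $V^*\models\theta$. At *any* profile satisfying $\theta$, the field is Dedekind complete, because its order is that of $(0,1)$. It is therefore isomorphic to $\mathbb R$, and $\mathrm{Nat}$ corresponds to $\mathbb N$.

Given a sentence $\chi$ about $(\mathbb R,+,\times,<,\mathbb N)$, let $\chi^*$ be its translation through these formulas. If $\chi$ is true, then $\theta\Rightarrow\chi^*$ holds at every profile. If $\chi$ is false, it fails at $V^*$. The theory of $(\mathbb R,+,\times,<,\mathbb N)$ is many-one equivalent to second-order arithmetic, by the usual coding of sets as reals. This proves the lower bound.

For the upper bound, code a profile by the values of its functions $F_a$, or of its continuous densities, at rational points. By Theorem 4.2, SPE-envy-freeness on $\mathcal D$ is then expressed with quantifiers over reals and integers only.

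**Part 2.** For piecewise constant densities, $f=F_2\circ F_1^{-1}$ is piecewise linear. Let $B$ consist of 0, 1 and the points $x$ such that $f$ changes slope at $F_1(x)$. This finite set is ordinally definable. Indeed, $x\in(0,1)$ lies in $B$ exactly when, for every $u<x$, there are $u<y<x<z$ such that agent 1 values $[y,x)$ and $[x,z)$ equally and agent 2 does not.

Write $B=\{k_0<\dots<k_r\}$ and $c_i=V_2([k_i,k_{i+1}))$. Let $\theta'$ say that $r\ge2$, that agent 1 values adjacent cells $[k_i,k_{i+1})$ equally, and that

$$c_1=3c_0,\qquad c_{i-1}+c_{i+1}=2c_i\quad(0<i<r-1).$$

Quantifying over consecutive elements of $B$ makes this a single ordinal sentence. It forces

$$F_1(k_i)=i/r,\qquad F_2(k_i)=i^2/r^2.$$

Linear interpolation gives a model of $\theta'$ for every $r\ge2$. In any model, the following equivalences hold for indices below $r$:

$$
\begin{aligned}
i+j=l&\iff F_1(k_i)+F_1(k_j)=F_1(k_l),\\
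i^2=l&\iff 2F_2(k_i)=F_2(k_{l+1})-F_2(k_l)-F_2(k_1).
\end{aligned}
$$

The right sides are ordinal by Lemma 4.1(a).

Every Diophantine equation over $\mathbb N$ reduces to a system of equations of the forms $i=1$, $i+j=l$ and $i^2=l$. Let $\psi$ say that if $\theta'$ holds, the system has no solution with indices below $r$. Then $\psi$ is valid on $\mathcal D$ exactly when the equation is unsolvable. This problem is $\Pi^0_1$-complete [14].

Conversely, fix the number of steps in the densities. By Theorem 4.2, the existence of a counterexample is a sentence about the real field, which is decidable by Tarski's theorem. Enumerating the number of steps shows membership in $\Pi^0_1$.

**Proportional protocols.** Let $n\ge3$. Define $R^-$ like the rule $R^+$ of Section A.4, keeping (1) but replacing envy-freeness by

$$V_a(A_b)\ge V_a(A_a)+F_a(t)\qquad\text{for some }a\ne b.$$

This rule is admissible and ordinally definable for the same reasons.

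At a nonidentical profile, one of the two groups of agents in Section A.4 has at least two members. Perturb two of their weights to make them unequal, preserving signs and the zero sum. By (2), everyone still receives more than $1/n$, and one of these two agents envies the other. So the maximal $t$ is positive.

Apply Theorems 4.4 and 5.3 to the rule that equals $R^+$ where $\psi$ holds and $R^-$ elsewhere. The resulting protocol is proportional, always has an SPE and never discards cake. It has an SPE outcome with envy exactly at the nonidentical profiles where $\psi$ fails. In both reductions above, an invalid $\psi$ fails at some nonidentical profile in $\mathcal D$. Both lower bounds follow. ∎
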